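\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ne}{N_{\mathrm e}}
\newcommand{\nexp}{n_{\mathrm e}}
\newcommand{\ep}{\varepsilon}

\title{A Short Proof of the Bounds on Strategic Experimentation with Private Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Renault, Solan and Vieille for the two-player, alternating-move exponential bandit game with public choices and private payoffs. If the prior exceeds the one-player cut-off and the risky arm is bad, the number of experiments in any pure reasonable sequential equilibrium lies between $N^{**}-2$ and $2N^{**}$, where $N^{**}$ is the socially optimal number. The main step is that no player experiments below the encouragement cut-off in any reasonable sequential equilibrium, pure or mixed. We reduce it to a union bound. An example with myopic play shows that, for suitable parameters, the upper bound is attained exactly, for every value $N^{**}\geq 1$.
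\end{abstract}

\section{Introduction}

An agent who tries an uncertain technology is often watched by others, who see that he persists but not whether he has succeeded. His persistence may lead them to try it too, and he later learns from what they do. This gives him a reason to keep experimenting after bad news.

Renault, Solan and Vieille \cite{RSV} (henceforth RSV) measure this effect in a two-player exponential bandit game. They identify an \emph{encouragement cut-off} $\widehat p$, below which nobody experiments in a reasonable sequential equilibrium. Their main conclusion concerns pure reasonable equilibria, with a prior above the one-player cut-off and a bad risky arm. The number of experiments is then at least the socially optimal number minus two and at most twice that number, and the factor two cannot be improved.

This paper gives a simpler proof of these results, which are Theorems 2 and 4 of RSV.\footnote{All numbering and comparisons refer to the arXiv version of December 2025. A revised version \cite{RSV26} has been accepted for publication. We have not been able to consult its proofs.} There are three simplifications.

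First, RSV show that nobody experiments below $\widehat p$ by introducing a stopping time for each player, proving that one of them is finite, and comparing closed-form payoffs in two cases. We instead credit each experiment of a player with its own flow payoff, its own chance of success, and the chance that the other player's reply succeeds. These three terms add up to the quantity that defines $\widehat p$, so a union bound gives the result. It does not matter who stops first, or whether anybody stops.

Second, one likelihood-ratio inequality shows both that experimentation ends and that the upper bound holds. No description of equilibrium beliefs is needed for either.

Third, RSV derive tightness from a characterization of cut-off equilibria (their Theorem 3), followed by an asymptotic computation. We choose parameters for which the myopic choice is always strictly optimal, and obtain the ratio $2$ exactly. The characterization is not used. Remark \ref{rem:cutoff} shows that it needs an additional hypothesis.

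\medskip
Section \ref{sec:model} recalls the game, and Section \ref{sec:beliefs} the equilibrium concept and the cut-offs. Section \ref{sec:main} states the results. Section \ref{sec:lit} discusses earlier work and lists what we borrow from it. Complete proofs are in the Appendix, and none relies on a result of RSV.

\section{Model}\label{sec:model}

An unobserved state $\theta\in\{G,B\}$ is drawn once, with $p_0:=\prob(\theta=G)\in(0,1)$. In each period, player 1 and then player 2 picks the safe arm $S$ or the risky arm $R$. The safe arm pays zero. The risky arm costs $c>0$. In state $G$ it returns $m$ with probability $\lambda\in(0,1)$, independently across pulls, and nothing otherwise. In state $B$ it returns nothing. We assume $g:=\lambda m-c>0$ and write
\[\mu:=1-\lambda .\]
Each player maximizes the normalized discounted sum of his payoffs, with discount factor $\delta\in(0,1)$ per period. He sees all choices, but only his own returns.

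A pull of $R$ is an \emph{experiment}. A player is \emph{successful} once he has received $m$. A \emph{history} $h$ is a finite sequence of choices, and $\nexp(h)$ is the number of experiments in it. We write $N^i$ for the total number of experiments of player $i$, and $\Ne:=N^1+N^2$.

\section{Beliefs and cut-offs}\label{sec:beliefs}

\subsection{Reasonable sequential equilibria}

A sequential equilibrium \cite{KW} consists of a profile $\sigma$ and beliefs. The profile is optimal at every private history given the beliefs. The beliefs are \emph{consistent}: they are pointwise limits of the Bayesian beliefs of completely mixed profiles that converge to $\sigma$.

A player who is certain of $G$ picks $R$, since $R$ forever yields $g$ and starting with $S$ yields at most $\delta g$. This applies to every successful player. We therefore describe $\sigma$ by the probability $\sigma(R\mid h)$ that the player active at $h$ experiments when he is unsuccessful.

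We measure a belief $p$ on $G$ by the rescaled odds
\[y=\frac{g\,p}{c\,(1-p)}\in[0,\infty],\]
which we also call the belief. A failure multiplies $y$ by $\mu$, and an experiment has positive expected flow payoff if and only if $y>1$. Let $y_0$ correspond to $p_0$. Let $y(h)$ be the belief of the player active at $h$ when he is unsuccessful, and set
\[w(h):=y_0\,\mu^{\nexp(h)} .\]

\begin{definition}\label{def:reasonable}
A sequential equilibrium is \emph{reasonable} if $y(h)=w(h)$ whenever $h$ ends with $S$, and $y(h)=w(h)/\mu$ whenever $h$ ends with $SSR$ or $SRR$.
\end{definition}

Thus a safe choice discloses that the player's past experiments failed, and a risky choice right after his own safe one is uninformative.\footnote{The formula in Definition 1 of RSV also counts this last experiment as a failure. We follow the text after that definition and the proof of their Lemma 1, which do not. Our bounds use only the first condition.}

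\subsection{Continuation payoffs}

Let $i$ be active and unsuccessful at $h$, with $y(h)<\infty$, and let $j$ be the other player. Under every profile,
\[\prob(h,\text{ no success along }h\mid G)=\mu^{\nexp(h)}\,\prob(h\mid B),\]
because on both sides every choice is made by an unsuccessful player. Consistent beliefs inherit this relation. Hence
\[y(h)=w(h)+z(h),\]
where $w(h)$ is the part of the odds due to the event $\{G,\ j\text{ unsuccessful}\}$ and $z(h)\ge 0$ is the part due to $\{G,\ j\text{ successful}\}$. In a reasonable equilibrium, $z(h)=0$ if $h$ ends with $S$.

Divide the play after $h$ into \emph{rounds} $t=0,1,\dots$, each made of a move of $i$ followed by a move of $j$. Let
\[D:=(1-\delta)\sum_{t\ge 0}\delta^t\,\mathbf 1\{i\text{ picks }R\text{ in round }t\}\in[0,1].\]
We always divide $i$'s continuation payoff by $c$ times the probability that he assigns to $B$. It then equals
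\begin{equation}\label{eq:payoff}
w(h)\,\E[D\mid G,\ j\text{ unsuccessful}]+z(h)\,\E[D\mid G,\ j\text{ successful}]-\E[D\mid B].
\end{equation}
Playing $S$ forever yields $0$. Two other facts follow from \eqref{eq:payoff}.
\begin{description}
\item[F1] Starting with $R$ yields at most $y(h)-(1-\delta)$. So $R$ is optimal only if $y(h)\ge 1-\delta$.
\item[F2] Experimenting once, and continuing forever if and only if that experiment succeeds, yields $y(h)(1-\delta\mu)-(1-\delta)$.
\end{description}

\subsection{The cut-offs}

Set
\[A:=(1-\delta)+\delta\lambda+\delta^2\mu\lambda .\]
The one-player cut-off $p^*$, the social planner's cut-off $p^{**}$ and the encouragement cut-off $\widehat p$ of RSV correspond to
\[y^*:=\frac{1-\delta}{1-\delta\mu},\qquad y^{**}:=\frac{1-\sqrt\delta}{1-\sqrt\delta\,\mu},\qquad \widehat y:=\frac{1-\delta}{A}.\]
The one-player and socially optimal numbers of experiments are
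\[N^*:=\min\{n\ge0: y_0\mu^n<y^*\},\qquad N^{**}:=\min\{n\ge0: y_0\mu^n<y^{**}\}.\]

\begin{lemma}\label{lem:cutoffs}
$\mu^2\,\widehat y<y^{**}<\widehat y$.
\end{lemma}

\begin{proof}
We have $y^{**}=(1-\delta)/A'$ with $A':=(1-\delta)+\delta\lambda+\sqrt\delta\,\lambda>A$. Moreover,
\[A-\mu^2A'=\lambda\bigl[(1-\mu^2\sqrt\delta)+\mu(1-\delta)^2+\delta\mu\lambda\bigr]>0. \qedhere\]
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Statements}

If experimentation stops in state $B$, both players end with the belief $y_0\mu^{\Ne}$. The first result locates this final belief. It is Theorem 2 of RSV.\footnote{RSV say that final beliefs are ``below'' $\widehat p$. As in their proof, this allows equality.}

\begin{theorem}\label{th:cutoff}
In every reasonable sequential equilibrium, pure or mixed:
\begin{itemize}
\item[(a)] $\sigma(R\mid h)=0$ at every history $h$, on or off path, with $y(h)<\widehat y$.
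\item[(b)] Given $\theta=B$, $\Ne$ is almost surely finite. If $p_0>p^*$, then $y_0\mu^{\Ne}\le\widehat y$ with positive probability.
\end{itemize}
\end{theorem}

In a pure equilibrium, $\Ne$ is deterministic given $\theta=B$. The next result is Theorem 4 of RSV, with exact equality in place of a ratio arbitrarily close to $2$.

\begin{theorem}\label{th:bounds}
If $p_0>p^*$, then in every pure reasonable sequential equilibrium, given $\theta=B$,
\[N^{**}-2\le \Ne\le 2N^{**}.\]
For every $n\ge1$ there are parameters with $p_0>p^*$ and $N^{**}=n$, and a pure reasonable sequential equilibrium with $\Ne=2n$ given $\theta=B$.
\end{theorem}

The same tools also give Theorem 1 of RSV, which we include for completeness.

\begin{proposition}\label{prop:nash}
If $y_0\mu^n\ne y^*$ for all $n\geq 0$, then every Nash equilibrium satisfies $\prob(N^*\le \Ne<\infty\mid B)=1$.
\end{proposition}

\subsection{Proof sketches}

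For Theorem \ref{th:cutoff}(a), a backward induction lets us assume that the next safe choice ends all experimentation by unsuccessful players. Until then, each experiment of $j$ is a reply to one of $i$. Each experiment of $i$ costs him $1-\delta$ in state $B$. In state $G$, if nobody has succeeded yet, it brings him at most $1-\delta$ at once, $\delta\lambda$ through his own success, and $\delta^2\mu\lambda$ through the success of the reply. The total is $A$, which does not cover the cost below $\widehat y$.

For Theorem \ref{th:cutoff}(b), suppose that experimentation always stops above $\widehat y$. The last player to experiment can then feign a success and obtain one more experiment from the other. Its outcome may be disclosed late, but (a) limits the delay. Each round of delay multiplies his gross gain by at least $\mu$, and is possible only if his belief is higher by a factor $1/\mu$.

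The bounds in Theorem \ref{th:bounds} then follow from Lemma \ref{lem:cutoffs}. For tightness, we make the players so impatient, and failures so informative, that each player and the planner all stop after exactly $n$ observed failures. The planner counts the failures of both players, while each player counts only his own.

\section{Related literature}\label{sec:lit}

The encouragement effect goes back to Bolton and Harris \cite{BH}, and exponential bandit games to Keller, Rady and Cripps \cite{KRC}. Private payoffs are studied by Rosenberg, Solan and Vieille \cite{RoSV} with irreversible exit, and by Heidhues, Rady and Strack \cite{HRS} with cheap talk. Br\^anzei and Peres \cite{BP} show, in a related game with public actions and private rewards, that self-interested players eventually settle on the same arm in every Nash equilibrium.

The closest work is RSV, to whom the model, the equilibrium concept, the cut-offs, Lemma \ref{lem:cutoffs} and the bounds are due. We also keep several of their ideas: choosing an extremal counterexample, conditioning on the players' randomizations, bounding the value of $S$ by what the other player then discloses, feigning a success after the last experiment, and making successful players tremble much less than unsuccessful ones. The lower bound in Proposition \ref{prop:nash} follows their argument for public payoffs. Lemma \ref{lem:tail} is an instance of the classical likelihood-ratio argument of Wald \cite{Wald}.

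The new elements are the union bound of Lemma \ref{lem:union}, the use of Lemma \ref{lem:tail} in this game, and the myopic example. The proof of Theorem \ref{th:cutoff}(b) also allows for delayed disclosure, where RSV take disclosure to be immediate.

\appendix

\section{Proof of Theorem \ref{th:cutoff}}

Fix a reasonable sequential equilibrium with profile $\sigma$.

\subsection{Proof of the first statement}

\begin{lemma}\label{lem:union}
Let $i$ be active and unsuccessful at $h$, with $y(h)<\widehat y$. Suppose that $\sigma(R\mid h')=0$ at every extension $h'$ of $hR$ that ends with $S$. Then picking $R$ at $h$ and following $\sigma$ afterwards yields at most
\[z(h)+A\,w(h)-(1-\delta).\]
\end{lemma}

\begin{proof}
Draw all future randomizations in advance, independently of the state and the outcomes, and condition on them. Call \emph{failure path} the sequence of choices after $h$ when nobody is ever successful. By assumption, it is a run of $R$'s that starts with $i$'s move and, if it ends, is followed by $S$ forever. So on this path $i$ experiments exactly in the rounds $t<T$, for some $1\le T\le\infty$, and $j$ experiments only in such rounds. Put $L:=\sum_{t<T}\delta^t\ge1$. On the failure path, and hence in state $B$, we have $D=(1-\delta)L$.

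Now suppose that $\theta=G$ and that $j$ is unsuccessful at $h$. The play follows the failure path until the first success, which can only occur in a round $t<T$.
\begin{itemize}
\item The first success is $i$'s, in round $t$, with probability at most $\lambda$. His choices through round $t$ are then those of the failure path, so $D\le(1-\delta)L+\delta^{t+1}$.
\item The first success is $j$'s, in round $t$, with probability at most $\mu\lambda$, since $i$'s experiment in that round must fail. Player $i$ has seen nothing new when he moves in round $t+1$. His choices through that round are those of the failure path, so $D\le(1-\delta)L+\delta^{t+2}$.
\end{itemize}
Summing over $t<T$,
\[\E[D\mid G,\ j\text{ unsuccessful}]\le(1-\delta)L+\sum_{t<T}\bigl(\lambda\delta^{t+1}+\mu\lambda\delta^{t+2}\bigr)=AL.\]
If $j$ is already successful, we use $D\le 1$. By \eqref{eq:payoff}, the payoff is at most $z(h)+\bigl(Aw(h)-(1-\delta)\bigr)L$. The factor multiplying $L$ is negative because $w(h)\le y(h)<\widehat y$, so we may replace $L$ by $1$.
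\end{proof}

Call $h$ a \emph{violation} if $y(h)<\widehat y$ and $\sigma(R\mid h)>0$, and suppose that one exists. A violation that ends with $S$ satisfies $y_0\mu^{\nexp(h)}=y(h)\ge1-\delta$ by \textbf{F1}, so $\nexp$ is bounded on such violations. If there are any, let $h$ be one of them with $\nexp(h)$ maximal. Otherwise let $h$ be any violation. Write $y,w,z$ for $y(h),w(h),z(h)$.

An extension of $hR$ that ends with $S$ has belief at most $w<\widehat y$. By the choice of $h$ it is not a violation. Hence Lemma \ref{lem:union} applies.

On the other hand, the active player $i$ can secure $\delta z$. This is clear if $z=0$. If $z>0$, then $h$ does not end with $S$, so by the choice of $h$ no violation ends with $S$. Since $y(hS)=w<\widehat y$, player $j$ picks $R$ at $hS$ if and only if he is successful. Player $i$ obtains $\delta z$ by picking $S$ and then repeating that choice of $j$ forever.

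As $R$ is optimal at $h$, we get $\delta z\le z+Aw-(1-\delta)$. Since $1-\delta\le A$, this gives
\[1-\delta\le(1-\delta)z+Aw\le Ay,\]
which contradicts $y<\widehat y$. \qed

\subsection{Proof of the second statement}

\begin{lemma}\label{lem:tail}
Let $a>0$. Consider any profile in which the Bayesian belief satisfies $y(h)\ge a$ whenever $\prob(hR\mid B)>0$. Then for each player $i$ and each $n\ge0$,
\[\prob(N^i>n\mid B)\le y_0\mu^n/a .\]
In particular, $\Ne$ is almost surely finite given $B$.
\end{lemma}

\begin{proof}
Let $E$ be the event that $i$ experiments more than $n$ times and his first $n$ experiments fail. Partition $E$ into events $E_h$ according to the history $h$ at which he makes experiment number $n+1$. If $\prob(E_h\mid B)>0$, Bayes' rule gives $y_0\prob(E_h\mid G)/\prob(E_h\mid B)=y(h)\ge a$. Summing over $h$,
\[a\,\prob(N^i>n\mid B)=a\,\prob(E\mid B)\le y_0\,\prob(E\mid G)\le y_0\mu^n. \qedhere\]
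\end{proof}

By (a), the lemma applies with $a=\widehat y$, so $\Ne$ is almost surely finite given $B$.

Let $p_0>p^*$, and suppose that $y_0\mu^{\Ne}>\widehat y$ almost surely given $B$. Then $\Ne$ takes a largest value $N$ with positive probability given $B$. If $N=0$, nobody experiments in either state, and by \textbf{F2} player 1 has a profitable deviation. So $N\ge1$, and there is a history $hR$ with $N$ experiments and $\prob(hR\mid B)>0$. Let $i$ be the player who made the last one.

By maximality of $N$, unsuccessful players pick $S$ all along $hRS^\infty$. Thus at $h':=hRS$ an unsuccessful player $i$ has belief $y:=y_0\mu^N>\widehat y$, with $z(h')=0$, and his equilibrium payoff is $0$. The history $h'R$ has probability zero in state $B$. It has positive probability in state $G$ with $j$ unsuccessful, since $i$'s experiment at $h$ may be the first success. So at $h'R$ player $j$ is certain of $G$, and picks $R$.

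Let $k\ge0$ be the largest integer with $y\mu^k>\widehat y$. Count rounds from $h'$, and let $i$ deviate as follows.
\begin{quote}
Pick $R$ in round $0$, and keep $R$ forever after a success. Otherwise pick $S$ in rounds $1,\dots,k+1$. From round $k+2$ on, pick $R$ if $j$ picked $R$ in all of these rounds, and pick $S$ if not.
\end{quote}
Suppose that $i$ fails and that $j$ picks $R$ in rounds $0,\dots,k$. In round $k+1$, player $j$ faces a history that ends with $S$ and contains $N+k+2$ experiments. If unsuccessful, he has belief $y\mu^{k+2}<\widehat y$ and picks $S$, by (a). Hence in state $B$ player $i$ never returns to $R$, and $D=1-\delta$.

In state $G$, player $i$ succeeds in round $0$ with probability $\lambda$. With probability $\mu\lambda$ he fails and $j$ succeeds in that round, in which case $i$ picks $R$ from round $k+2$ on. Therefore
\[\E[D\mid G]\ge A_k:=(1-\delta)+\delta\lambda+\delta^{k+2}\mu\lambda .\]
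We have $A_0=A$ and $A_l-A_{l+1}\le\lambda(1-\delta)\le\lambda A_l$ for every $l\geq 0$. So $A_{l+1}\ge\mu A_l$, and $A_k\ge\mu^kA$. The deviation thus yields at least $y\mu^kA-(1-\delta)>0$, a contradiction. \qed

\section{Proof of Theorem \ref{th:bounds}}

\subsection{The bounds}

In a pure equilibrium, $N^1$ and $N^2$ are deterministic given $B$. Theorem \ref{th:cutoff}(b) and Lemma \ref{lem:cutoffs} give
\[y_0\mu^{\Ne+2}\le\mu^2\,\widehat y<y^{**},\]
so $N^{**}\le \Ne+2$. Lemma \ref{lem:tail}, with $a=\widehat y$, and Lemma \ref{lem:cutoffs} give
\[\prob(N^i>N^{**}\mid B)\le y_0\mu^{N^{**}}/\,\widehat y<y^{**}/\,\widehat y<1 .\]
This probability is therefore $0$ for each $i$, and $\Ne\le2N^{**}$. \qed

\subsection{Tightness}

We first compute beliefs for an arbitrary pure profile $\sigma$ in which successful players pick $R$. Let $j$ be the inactive player at $h$. His \emph{streak} consists of the experiments he has made since he last picked $S$, or since the start if he never did. Let $u(h)$ be its length.

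\begin{lemma}\label{lem:beliefs}
There are beliefs consistent with $\sigma$ such that $y(h)=\infty$ if some experiment of the streak, other than the first, was made where $\sigma$ prescribes $S$, and $y(h)=y_0\mu^{\nexp(h)-u(h)}$ otherwise.
\end{lemma}

\begin{proof}
Let unsuccessful players depart from $\sigma$ with probability $\ep$, and let successful players pick $S$ with probability $e^{-1/\ep}$. Consider an experiment of $j$ along $h$ that is followed by $r$ more of his experiments. The event that it was his first success contributes $w(h)\lambda\mu^{-r-1}Q$ to $y(h)$. Here $Q$ is the product, over $j$'s later moves, of the probability of the move when he is successful divided by its probability when he is not.

Let $\ep\to0$. If a later move is $S$, then $Q\to0$, since $e^{-1/\ep}$ is smaller than every power of $\ep$. Otherwise the experiment belongs to the streak. Then $Q\to1$ if all later moves were prescribed by $\sigma$, and $Q\to\infty$ if not. When every $Q$ in the streak tends to $1$,
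\[y(h)\to w(h)\Bigl(1+\sum_{r<u(h)}\lambda\mu^{-r-1}\Bigr)=w(h)\mu^{-u(h)} .\]
It remains to take a subsequence along which the whole belief system converges.
\end{proof}

The cases $u(h)=0$ and $u(h)=1$ show that these beliefs satisfy the two conditions of Definition \ref{def:reasonable}.

Now take $\delta=\frac14$, $\lambda=\frac34$, and $p_0$ such that $y_0=4^n/2$. Then $\mu=\frac14$, $y^*=\frac45$ and $y^{**}=\frac47$, so $p_0>p^*$ and $N^{**}=n$. Let $\sigma$ be the myopic profile, which prescribes $R$ at $h$ if and only if $y(h)>1$, with $y(h)$ as in Lemma \ref{lem:beliefs}. This defines $\sigma$ by induction, since $y(h)$ depends only on $\sigma$ at shorter histories.

Every finite belief is $2$ times an integer power of $4$, so it is at most $\frac12$ or at least $2$.
\begin{itemize}
\item If $y\le\frac12$, starting with $R$ yields at most $y-\frac34<0$, by \textbf{F1}.
\item If $2\le y<\infty$, starting with $S$ yields at most $\frac14y$. Picking $R$ once and then $S$ forever yields $\frac34(y-1)>\frac14y$.
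\item If the player is certain of $G$, starting with $S$ is strictly suboptimal.
\end{itemize}
So at every private history, the arm that $\sigma$ does not prescribe is strictly suboptimal. An optimal continuation strategy exists, by discounting. It remains optimal at each private history that it reaches with positive probability, because consistent beliefs follow Bayes' rule there. It must therefore follow $\sigma$. Hence $\sigma$, with these beliefs, is a pure reasonable sequential equilibrium.

Along the play in state $B$, the belief at $(RR)^k$ and at $(RR)^kR$ is $y_0\mu^k\geq 2$ for $k<n$. At $(RR)^n$ it is $\frac12$, so player 1 picks $S$. From then on the belief is $y_0\mu^{2n}<1$. The play is $(RR)^nS^\infty$, and $\Ne=2n$. \qed

\begin{remark}\label{rem:cutoff}
Theorem 3 of RSV concerns the profile that prescribes $R$ if and only if $y(h)\ge\widehat y$. Let $n:=\min\{k:y_0\mu^k<\widehat y\}$. In our notation, that theorem says that the profile is a reasonable equilibrium if and only if
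\[y_0\mu^{n-1}\ge\frac{1-\delta}{1-\delta+\delta\lambda\mu^n}.\]
This condition is not sufficient. Take $\delta=\frac14$, $\lambda=\frac34$ and $y_0=16$. Then $\widehat y=\frac{64}{81}$, $n=3$, and the condition holds because $y_0\mu^2=1$. At the on-path history $(RR)^2$, player 1 has $y=1$ and $z=\frac{15}{16}$. Following the profile yields $\delta\lambda+\delta^2\mu(1-\mu^3)<\frac{13}{64}$. Picking $S$ and then repeating player 2's reply yields $\delta z=\frac{15}{64}$.
\end{remark}

\section{Proof of Proposition \ref{prop:nash}}

In a Nash equilibrium, play is optimal at every private history that has positive probability. So on path successful players pick $R$, and by \textbf{F1} Lemma \ref{lem:tail} applies with $a=1-\delta$. Hence $\Ne$ is almost surely finite given $B$.

Suppose that $\prob(\Ne<N^*\mid B)>0$. Only countably many plays contain finitely many experiments, so some play $hS^\infty$ with $\nexp(h)<N^*$ has positive probability given $B$. By the assumption on $y_0$, we have $w(h)>y^*$. Let $\ep_k$ be the probability, given $B$ and $hS^k$, that anybody experiments again. Then $\ep_k\to0$.

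At $hS^k$ with $k\ge1$, an unsuccessful active player knows that the other player is unsuccessful, so his belief is $w(h)$. Up to the next experiment, the play has the same law in both states. His equilibrium payoff is therefore at most $w(h)\ep_k$. By \textbf{F2}, he can secure $w(h)(1-\delta\mu)-(1-\delta)>0$. This is a contradiction for large $k$. \qed

\end{document}
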